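# When Memory Asymmetry Creates Global Convergence to Nash Equilibrium in Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient learning in zero-sum games usually circles the Nash equilibrium. Fujimoto, Ariu, and Abe showed that it converges locally in two-action games when one player remembers the last round and the other remembers nothing. This study proves that the convergence is global: every non-stationary interior orbit converges exponentially to a Nash equilibrium. We also determine how far this result extends. Against a memoryless opponent, almost-everywhere convergence holds in all games with a unique, fully mixed equilibrium if and only if there are two actions and one round of memory. If the player remembers only the opponent's actions, play in two-action games converges globally for every memory length. With three actions, however, such a player can be drawn into a stable limit cycle. This disproves the conjecture that memory asymmetry yields convergence in general zero-sum games.

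## Introduction

A basic question of learning in games is whether players who climb their own payoff gradients reach an equilibrium. In zero-sum games with a fully mixed equilibrium, the replicator dynamics do not: they conserve a divergence from the equilibrium and are recurrent (Mertikopoulos, Papadimitriou, and Piliouras 2018).

Memory changes this picture. With equal memories, learning has been observed to move away from equilibrium (Fujimoto, Ariu, and Abe 2023). For a one-memory player facing a memoryless one in a two-action game, Fujimoto, Ariu, and Abe (2024) divided the fixed points into stable and unstable ones and proved local convergence to the former. Their evidence for convergence from distant initial states, and for heteroclinic orbits between the two kinds of fixed points, was numerical.

The closest global result concerns *reactive* strategies, which depend only on the opponent's last action. Fujimoto, Ariu, and Abe (2025) introduced a conditional-sum divergence and a family of monotone functions for this smaller model. They proved that the memoryless player's strategy converges in matching pennies, and left general zero-sum games as a conjecture. Their divergence identity uses the linearity of the payoff in a reactive strategy, which is lost when a player also remembers its own action.

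This study resolves the global problem in the full one-memory model and answers the conjecture. The table summarizes our results for $m$ actions and memory length $n$, against a memoryless opponent.

| Memory | Range | Result |
|---|---|---|
| Full | $m=2$, $n=1$ | Global exponential convergence to Nash equilibrium (Thm. 1) |
| Reactive | $m=2$, all $n$ | Global exponential convergence to equilibrium play (Thm. 2) |
| Full | $m=2$, all $n\ge2$ | Cycles can attract an open set (Thm. 3) |
| Reactive | $m=3$, $n=1$ | A stable limit cycle in an open set of games (Thm. 4) |
| Full | all $m\ge3$, all $n$ | Non-Nash points can attract an open set (Thm. 5) |

## Preliminary

### Two-Player Normal-Form Games

Players X and Y choose from $\{a_1,\dots,a_m\}$ and $\{b_1,\dots,b_m\}$. X receives $u_{ab}$ and Y receives $-u_{ab}$. We write $U=(u_{ab})$ and consider games with a unique, fully mixed equilibrium $(\mathbf x^{\rm o},\mathbf y^{\rm o})$, called the *original* Nash equilibrium.

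### Games with Memory Asymmetry

Y draws its actions independently from a distribution $\mathbf y$. X chooses $a$ with probability $x_{a|s}$ in state $s$. For an *$n$-memory* strategy, $s$ lists both players' actions in the last $n\ge1$ rounds. For an *$n$-reactive* strategy, it lists only those of Y. Initial strategies are always interior.

### Formulation as Markov Transition Processes

Interior strategies define a Markov chain with a unique stationary distribution $(p_s)$. X's *marginalized strategy* $\mathbf f$ and its stationary payoff are
$$f_a(\mathbf x,\mathbf y)=\sum_s p_sx_{a|s},\qquad u^{\rm st}=\mathbf f^{\top}U\mathbf y .$$
A *with-memory Nash equilibrium* is a pair in which $\mathbf x$ maximizes $u^{\rm st}$ against $\mathbf y$, and $\mathbf y$ minimizes it against $\mathbf x$.

## Algorithm

We study continuous-time multi-memory gradient ascent (Fujimoto, Ariu, and Abe 2023, 2024), written in replicator form:
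$$\dot x_{a|s}=x_{a|s}\Big(\frac{\partial u^{\rm st}}{\partial x_{a|s}}-\sum_{a'}x_{a'|s}\frac{\partial u^{\rm st}}{\partial x_{a'|s}}\Big),\qquad
\dot y_b=-y_b\Big(\frac{\partial u^{\rm st}}{\partial y_b}-\sum_{b'}y_{b'}\frac{\partial u^{\rm st}}{\partial y_{b'}}\Big).\tag{1}$$
For $1$-reactive strategies, this is the system of Fujimoto, Ariu, and Abe (2025).

## Theoretical Results

We first treat two actions and one memory, and then vary the memory length and the number of actions. Complete proofs are in the Technical Appendix.

### Assumptions

**Assumption 1 (Two-action zero-sum game).** We have $m=2$, and both $u_{a_1b_1}$ and $u_{a_2b_2}$ exceed both $u_{a_1b_2}$ and $u_{a_2b_1}$.

Up to relabeling, these are all two-action games with a unique, fully mixed equilibrium. Let $x_s,y,f,x^{\rm o},y^{\rm o}$ denote the probabilities of the first actions. Write $\tilde z=1-z$ for any quantity $z$, and set
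$$\delta=y-y^{\rm o},\qquad q_s=\log(x_s/\tilde x_s),\qquad \eta=\log(y/\tilde y).$$
Then $u^{\rm st}=\kappa(f-x^{\rm o})\delta+\text{const}$ with $\kappa>0$, and every $(x^{\rm o},y^{\rm o})\in(0,1)^2$ occurs. Rescaling time by $\kappa$ turns Eq. (1) into
$$\dot q_s=\delta\,\partial_{x_s}f,\qquad \dot\eta=-(f-x^{\rm o})-\delta\,\partial_yf.\tag{2}$$

### Analysis of Nash Equilibrium

We recall the one-memory formulas of Fujimoto, Ariu, and Abe (2024). Number the states $a_1b_1,a_1b_2,a_2b_1,a_2b_2$ from 1 to 4. Then
$$f=\frac{B}{A+B},\qquad A=\tilde x_1y+\tilde x_2\tilde y,\qquad B=x_3y+x_4\tilde y,$$
$$\partial_yf=\frac{\Delta}{(A+B)^2},\qquad \Delta=\tilde x_2x_3-\tilde x_1x_4 .$$
The interior fixed points are given by $(f,y)=(x^{\rm o},y^{\rm o})$. At such a point, X is indifferent among all its strategies. Y has no profitable deviation exactly when $f$ is nondecreasing in $y$. Hence the point is a with-memory Nash equilibrium exactly when $\Delta\ge0$. Their Theorem 4 gives local convergence near the fixed points with $\Delta>0$.

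### Analysis of Learning Dynamics

Our main theorem removes the restriction on the initial state.

**Theorem 1 (Global convergence to Nash equilibrium).** *Under Asm. 1, let X use one-memory strategies. Every solution starting in $(0,1)^5$ stays in a compact subset of $(0,1)^5$ for all $t\ge0$. Unless it starts at a fixed point, it converges exponentially to a with-memory Nash equilibrium with $\Delta>0$.*

*Proof Sketch.* The product $x_1x_2\tilde x_3\tilde x_4$ is conserved, and two linear combinations $H_1,H_2$ of the logits increase. We construct an energy whose relative growth is bounded by an integrable function of $H_1,H_2$ times their increments. This keeps the orbit away from the boundary. A normal-form argument then excludes limits with $\Delta\le0$. ∎

The rate may depend on the initial state. The theorem also establishes the heteroclinic orbits previously seen in simulations.

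**Corollary 1 (Heteroclinic orbits).** *Every interior fixed point with $\Delta<0$ has a two-dimensional unstable manifold. Every non-constant orbit in it converges to a Nash equilibrium with $\Delta>0$.*

### Dynamics for Various Memory Lengths

The effect of a longer memory depends on what is remembered.

**Theorem 2 (Reactive memory of any length).** *Under Asm. 1, let X use $n$-reactive strategies, $n\ge1$. Every non-constant interior solution converges exponentially to an interior fixed point with $(f,y)=(x^{\rm o},y^{\rm o})$ and $\partial_yf>0$.*

*Proof Sketch.* Each term that can increase the conditional-sum divergence has a finite integral. The orbit is therefore bounded in logits, and the last step of Thm. 1 applies. ∎

**Theorem 3 (Cycles under longer memory).** *Let X use $n$-memory strategies, $n\ge2$. In some game satisfying Asm. 1, all solutions from a nonempty open set approach periodic orbits on which $f$ and $y$ are non-constant. For $n\ge3$, this holds for a nonempty open set of games.*

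*Proof Sketch.* We find a cycle on a face of X's strategy space. In states that are never visited on this face, X is set to repeat one action for a long time. The duration depends on $y$ in such a way that moving off the face is unprofitable on average over the cycle. ∎

### Dynamics for Various Action Numbers

The next theorem disproves the conjecture of Fujimoto, Ariu, and Abe (2025) in their own model.

**Theorem 4 (Stable limit cycle).** *Let X use $1$-reactive strategies. For a nonempty open set of $3\times3$ zero-sum games with a unique, fully mixed equilibrium, Eq. (1) has a hyperbolic attracting periodic orbit. It attracts a nonempty open set of interior initial states, from which neither $\mathbf f$ nor $\mathbf y$ converges.*

*Proof Sketch.* When some equilibrium probabilities are small, the dynamics on a face approximate two weakly perturbed coupled oscillators. The average energy loss along one family of oscillations has a simple zero. This gives a stable cycle, which also attracts in the directions transverse to the face. ∎

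Gradient play in general smooth games can have non-Nash attractors (Daskalakis and Panageas 2018; Mazumdar, Ratliff, and Sastry 2020). Here they appear as soon as there are three actions.

**Theorem 5 (Non-Nash limits).** *Let $m\ge3$ and let X use $n$-memory strategies, $n\ge1$. In some zero-sum game with a unique, fully mixed equilibrium, all solutions from a nonempty open set converge to points that are not with-memory Nash equilibria.*

*Proof Sketch.* Stability requires Y's utility to be concave only along the modes of oscillation, whereas equilibrium requires a maximum in every direction. ∎

Thms. 1, 3, and 5 together give the exact range of the main theorem.

**Corollary 2 (Classification).** *Fix $m\ge2$ and $n\ge1$, and let X use $n$-memory strategies. Almost every solution converges to a with-memory Nash equilibrium in every $m\times m$ zero-sum game with a unique, fully mixed equilibrium if and only if $(m,n)=(2,1)$.*

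## Discussion

With two actions, memory asymmetry gives global convergence when X remembers one full round, or any number of the opponent's actions. Larger strategy spaces can destroy this property. In particular, a player who remembers two of its own actions can be held on a cycle by its behavior in rarely visited states.

Our cycles occur in games with skewed equilibria, and the limits in Thm. 5 still have the original equilibrium as their marginals. The results are therefore consistent with earlier simulations of matching pennies and rock-paper-scissors. We have not treated discrete-time updates or a second player with positive memory. Convergence of the marginals for full one-memory strategies with $m\ge3$ also remains open.

# Technical Appendix

## A. Proofs

Symbols introduced within a proof are local to it. The positive constants $c,C$ may depend on the game and the initial state. We use three classical results.

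- **Unstable manifold theorem** (Guckenheimer and Holmes 1983, §3.2). A fixed point with exactly $k$ eigenvalues of positive real part has a $k$-dimensional invariant manifold of solutions tending to it as $t\to-\infty$.
- **Hopf theorem** (ibid., §3.4). Suppose the eigenvalues of a planar fixed point cross the imaginary axis transversally from left to right at $\nu=0$, away from zero, and the first Lyapunov coefficient is negative. Then a hyperbolic attracting cycle exists for small $\nu>0$. Rescaled by $\nu^{-1/2}$, it converges smoothly to an ellipse. For $q'=v$, $v'=-\Phi(q,v)$, adding a positive multiple of $v^3$ to $\Phi$ strictly decreases this coefficient.
- **Lyapunov center theorem** (Meyer, Hall, and Offin 2009). Suppose a smooth Hamiltonian equilibrium with two degrees of freedom has frequencies $\omega,\omega'$ with $\omega'/\omega\notin\mathbb Z$. Then the $\omega$-mode continues to a family of periodic orbits, smooth in the amplitude and in parameters. Their nontrivial multipliers tend to $e^{\pm2\pi i\omega'/\omega}$ as the amplitude tends to zero.

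### Two Lemmas

Let $G=\operatorname{diag}(x_s\tilde x_s)$, and let $\nabla$ denote the gradient in $\mathbf x$. The last step of the following lemma uses the normal-form idea behind Hopf bifurcation without parameters (Fiedler, Liebscher, and Alexander 2000).

**Lemma 1.** *Consider Eq. (2) with $f$ smooth and $\nabla f$ nowhere zero. Suppose $\nabla H\cdot G\nabla f=\delta w$ for smooth functions $H(\mathbf x)$ and $w(\mathbf x,y)>0$. Then every non-constant solution that stays in a compact subset of the interior converges exponentially to a point with $(f,y)=(x^{\rm o},y^{\rm o})$ and $\partial_yf>0$.*

*Proof.* Define
$$\xi(\mathbf x)=f(\mathbf x,y^{\rm o})-x^{\rm o},\qquad \sigma(\mathbf x)=\partial_yf(\mathbf x,y^{\rm o}),\qquad \omega=\nabla\xi\cdot G\nabla\xi>0.$$
Uniformly along the solution,
$$\dot{\mathbf x}=\delta G\nabla\xi+\delta^2G\nabla\sigma+O(|\delta|^3),\quad \dot\xi=\omega\delta+O(\delta^2),\quad \dot\delta=-y\tilde y\,(\xi+2\sigma\delta+O(\delta^2)).$$

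*Step 1: convergence.* Since $\dot H=\delta^2w$ and $H$ is bounded, $\int\delta^2\,dt<\infty$. Also $\frac{d}{dt}(\xi\delta)\le-c\xi^2+C\delta^2$, so $\int\xi^2\,dt<\infty$. Thus $\zeta=(\xi,\delta)$ is square integrable. Its derivative is bounded, so $\zeta\to0$.

For small $|\xi(\mathbf x)|$, define $\pi(\mathbf x)\in\{\xi=0\}$ by following the vector field $G\nabla\xi/\omega$ from $\mathbf x$ for time $-\xi(\mathbf x)$. This map is smooth and satisfies $D\pi\,G\nabla\xi=0$. Hence $\mathbf z=\pi(\mathbf x)$ obeys, for large $t$,
$$\dot{\mathbf z}=\delta^2\big(D\pi\,G\nabla\sigma+O(|\delta|)\big).$$
This is integrable, so $\mathbf z$ and $\mathbf x$ converge to a common point $\mathbf x^*$.

*Step 2: direction of the drift.* At $\mathbf x^*$ we have $D\pi\,\mathbf v=\mathbf v-(\nabla\xi\cdot\mathbf v)G\nabla\xi/\omega$. Therefore
$$\frac{d}{dt}\sigma(\mathbf z)=\delta^2(\gamma+o(1)),\qquad \gamma=\Big[\nabla\sigma\cdot G\nabla\sigma-\frac{(\nabla\sigma\cdot G\nabla\xi)^2}{\omega}\Big]_{\mathbf x^*}.$$
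The hypothesis and its $y$-derivative at $y^{\rm o}$ give $\nabla H\cdot G\nabla\xi=0$ and $\nabla H\cdot G\nabla\sigma>0$. Thus $\nabla\sigma$ is not a multiple of $\nabla\xi$, and $\gamma>0$ by Cauchy–Schwarz. It follows that $\sigma(\mathbf z(t))\le\sigma(\mathbf x^*)$ for large $t$.

*Step 3: the limit is strictly stable.* Use $(\mathbf z,\zeta)$ as local coordinates, and put $r=y^{\rm o}\tilde y^{\rm o}$. Then
$$\dot\zeta=J(\mathbf z)\zeta+O(|\zeta|^2),\qquad \dot{\mathbf z}=O(|\zeta|^2),\qquad J=\begin{pmatrix}0&\omega\\-r&-2r\sigma\end{pmatrix}.\tag{A1}$$
The derivative of $Q=\xi^2/\omega(\mathbf z)+\delta^2/r$ equals $-4\sigma(\mathbf z)\delta^2$, plus a cubic form in $\zeta$ with coefficients smooth in $\mathbf z$, plus $O(|\zeta|^4)$.

The eigenvalues $\lambda_1,\lambda_2$ of $J$ have positive product, so they are either non-real conjugates or real of the same sign. On cubic forms, the operator $N\mapsto\nabla_\zeta N\cdot J\zeta$ has eigenvalues $j\lambda_1+(3-j)\lambda_2\ne0$, $0\le j\le3$. We can therefore add a cubic form, smooth in $\mathbf z$, to $Q$ and obtain $\hat Q\asymp|\zeta|^2$ with
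$$\frac{d\hat Q}{dt}=-4\sigma(\mathbf z)\delta^2+O(|\zeta|^4).$$
A non-constant solution never has $\zeta=0$. If $\sigma(\mathbf x^*)\le0$, Step 2 gives $\frac{d}{dt}\log\hat Q\ge-C|\zeta|^2$ for large $t$. The right side is integrable, contradicting $\hat Q\to0$.

Hence $\sigma(\mathbf x^*)>0$, and both eigenvalues of $J(\mathbf x^*)$ have negative real part. Since $\dot\zeta=(J(\mathbf x^*)+o(1))\zeta$, the vector $\zeta$ decays exponentially, and so does $\dot{\mathbf x}=O(|\delta|)$. ∎

**Lemma 2.** *Let $\mathcal N$ be a manifold of fixed points of a smooth local map $P$ of $\mathbb R^k$, and let $z\in\mathcal N$. Suppose $DP(z)$ has spectral radius below one on $\mathbb R^k/T_z\mathcal N$. Then the iterates of every point near $z$ converge to a point of $\mathcal N$, and this limit tends to $z$ with the initial point.*

*Proof.* Take coordinates $(\theta,\chi)$ with $\mathcal N=\{\chi=0\}$. In an adapted norm, the image $(\theta^+,\chi^+)$ satisfies $|\chi^+|\le\lambda|\chi|$ and $|\theta^+-\theta|\le C|\chi|$ near $z$, with $\lambda<1$. Sum the geometric series. ∎

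### Proof of Theorem 1

On the maximal forward interval of existence, change time by $d\tau=AB(A+B)^{-2}dt$, and let primes denote $d/d\tau$. Eq. (2) becomes
$$q_1'=\frac{\delta y}{A},\qquad q_2'=\frac{\delta\tilde y}{A},\qquad q_3'=\frac{\delta y}{B},\qquad q_4'=\frac{\delta\tilde y}{B},$$
$$\eta'=-\tilde x^{\rm o}\Big(1+\frac BA\Big)+x^{\rm o}\Big(1+\frac AB\Big)+\frac{\delta(\tilde x_1-\tilde x_2)}{A}+\frac{\delta(x_4-x_3)}{B}.$$
Write $A^{\rm o},B^{\rm o}$ for $A,B$ evaluated at $y=y^{\rm o}$.

**Step 1: conserved and monotone quantities.** Set
$$\alpha=-\log(x_1x_2),\quad \beta=-\log(\tilde x_3\tilde x_4),\quad H_1=\tilde y^{\rm o}q_1-y^{\rm o}q_2,\quad H_2=\tilde y^{\rm o}q_3-y^{\rm o}q_4 .$$
Direct substitution gives
$$\alpha'=-\delta,\qquad \beta'=\delta,\qquad H_1'=\delta^2/A,\qquad H_2'=\delta^2/B .$$
Thus $K=\alpha+\beta>0$ is constant. The $H_i$ adapt the monotone functions of Fujimoto, Ariu, and Abe (2025). The invariant $K$ is a replicator analogue of a quadratic invariant in LaPorte, Hilbe, and Nowak (2023).

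From $\alpha,\beta<K$ we get $q_2>-K$ and $q_3<K$. Consequently,
$$\tilde x_1\le e^{-q_1}\le Ce^{-H_1/\tilde y^{\rm o}},\qquad x_4\le e^{q_4}\le Ce^{-H_2/y^{\rm o}}.\tag{A2}$$
Because the $H_i$ are nondecreasing, the function
$$\rho=e^{-H_1/\tilde y^{\rm o}}H_1'+e^{-H_2/y^{\rm o}}H_2'$$
is nonnegative and has a finite integral over the whole interval.

**Step 2: approximate primitives.** We construct $V_1,V_2\ge0$ along the solution such that
$$\begin{aligned}
|V_1'-B^{\rm o}q_2'|&\le C\rho\,(1+V_1),&\qquad K+q_2&\le C(1+V_1),\\
|V_2'+A^{\rm o}q_3'|&\le C\rho\,(1+V_2),&\qquad K-q_3&\le C(1+V_2).
\end{aligned}\tag{A3}$$

On each line $H_2=h$, the quantity $\beta$ increases from $0$ to $\infty$. The map $(q_3,q_4)\mapsto(\beta,h)$ is thus a diffeomorphism onto $(0,\infty)\times\mathbb R$, with
$$dq_3=\frac{y^{\rm o}d\beta+x_4\,dh}{B^{\rm o}},\qquad dq_4=\frac{\tilde y^{\rm o}d\beta-x_3\,dh}{B^{\rm o}}.$$
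Write $B^{\rm o}=\mathcal B(\beta,h)$. For $0<\beta\le K$ we obtain
$$0<\partial_\beta\mathcal B=\frac{(y^{\rm o})^2x_3\tilde x_3+(\tilde y^{\rm o})^2x_4\tilde x_4}{B^{\rm o}}\le1,\qquad
|\partial_h\mathcal B|\le\frac{x_3x_4}{B^{\rm o}}\le\frac{x_4}{y^{\rm o}}\le Ce^{-h/y^{\rm o}}.$$
Since $1-e^{-\beta}\le x_3+x_4\le\beta$, we also have $c(1-e^{-\beta})\le\mathcal B\le\beta$. Setting $\mathcal B=0$ for $\beta\le0$ gives a locally Lipschitz extension.

Next, $\alpha=\hat\alpha(q_2,H_1)$, where
$$\hat\alpha(q,h)=\log(1+e^{-q})+\log\big(1+e^{-(h+y^{\rm o}q)/\tilde y^{\rm o}}\big).$$
Define
$$V_1=\int_{-K}^{q_2}\mathcal B\big(K-\hat\alpha(q,H_1),\,H_2\big)\,dq .$$
The integrand is locally Lipschitz, and is smooth except at one value of $q$. We may therefore differentiate under the integral:
$$\partial_{q_2}V_1=B^{\rm o},\qquad |\partial_{H_1}V_1|\le\int_{-K}^\infty|\partial_h\hat\alpha|\,dq\le Ce^{-H_1/\tilde y^{\rm o}},\qquad |\partial_{H_2}V_1|\le C(K+q_2)e^{-H_2/y^{\rm o}}.$$
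As $H_1\ge H_1(0)$, there is a fixed $q_0>-K$ with $\hat\alpha(q,H_1)\le K/2$ for all $q\ge q_0$. Hence $V_1\ge c(q_2-q_0)$, which proves the first line of (A3).

Finally, exchange the action labels of both players:
$$(x_1,x_2,x_3,x_4,y,x^{\rm o},y^{\rm o})\mapsto(\tilde x_4,\tilde x_3,\tilde x_2,\tilde x_1,\tilde y,\tilde x^{\rm o},\tilde y^{\rm o}).$$
This preserves the equations, $K$, and $\rho$, and sends $(q_2,B^{\rm o})$ to $(-q_3,A^{\rm o})$. The same construction then gives $V_2$.

**Step 3: the energy estimate.** Let $D=D_{\rm KL}(y^{\rm o}\|y)$ be the Kullback–Leibler divergence between the two-action distributions. Then
$$D'=\delta\eta'=-(\tilde x^{\rm o}-x^{\rm o})\beta'-\tilde x^{\rm o}\frac{\delta B}{A}+x^{\rm o}\frac{\delta A}{B}+(\tilde x_1-\tilde x_2)H_1'+(x_4-x_3)H_2'.$$
The two ratios satisfy
$$\frac{\delta B}{A}=x_3q_1'+x_4q_2'=\frac{B^{\rm o}q_2'+x_3H_1'}{\tilde y^{\rm o}}\ge\frac{B^{\rm o}q_2'}{\tilde y^{\rm o}},$$
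$$\frac{\delta A}{B}=\tilde x_1q_3'+\tilde x_2q_4'=\frac{A^{\rm o}q_3'-\tilde x_2H_2'}{y^{\rm o}}\le\frac{A^{\rm o}q_3'}{y^{\rm o}}.$$
Put
$$E=1+\big[K+(\tilde x^{\rm o}-x^{\rm o})\beta\big]+D+\frac{\tilde x^{\rm o}}{\tilde y^{\rm o}}V_1+\frac{x^{\rm o}}{y^{\rm o}}V_2 .$$
Each summand is nonnegative. By (A2) and (A3),
$$E'+\tilde x_2H_1'+x_3H_2'\le C\rho E.\tag{A4}$$
Grönwall's inequality bounds $E$. This bounds $|\eta|$ and, by (A3), $|q_2|$ and $|q_3|$. In particular $\tilde x_2,x_3\ge c$. Integrating (A4) now bounds $H_1,H_2$, and hence $|q_1|,|q_4|$. The solution stays in a compact subset of the interior, so it exists for all $t\ge0$.

**Step 4: convergence.** All $\partial_{x_i}f$ are positive, and $\nabla H_1\cdot G\nabla f=\delta B/(A+B)^2$. Lemma 1 gives exponential convergence to a fixed point with $\partial_yf>0$, that is, with $\Delta>0$. ∎

### Proof of Corollary 1

At a fixed point with $\Delta<0$, the matrix $J$ in (A1) has positive trace and determinant. The other three eigenvalues are zero. Apply the unstable manifold theorem, and then Thm. 1. ∎

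### Proof of Theorem 2

Let $k(s)$ count the occurrences of $b_1$ in $s$, and put $P_k(y)=y^k\tilde y^{n-k}$. Then $f=\sum_sP_{k(s)}x_s$, and Eq. (2) gives
$$q_s(t)=q_s(0)+P_{k(s)}(y^{\rm o})R_{k(s)}(t),\qquad R_k(t)=\int_0^t\frac{\delta P_k(y)}{P_k(y^{\rm o})}\,dt'.$$
The gaps $\Gamma_k=R_{k+1}-R_k$ start at zero and satisfy
$$c_k\dot\Gamma_k=\delta^2y^k\tilde y^{n-1-k}\ge0,\qquad c_k=(y^{\rm o})^{k+1}(\tilde y^{\rm o})^{n-k}.$$

Following Fujimoto, Ariu, and Abe (2025), let $D=\sum_sD_{\rm KL}(x^{\rm o}\|x_s)+D_{\rm KL}(y^{\rm o}\|y)$. Then
$$\dot D=\delta(f-x^{\rm o})+\delta\dot\eta=-\delta^2\partial_yf=\sum_{s\to s'}c_{k(s)}\dot\Gamma_{k(s)}\,(x_s-x_{s'}).$$
The last equality is the product rule, and $s\to s'$ means that one $b_2$ in $s$ is changed to $b_1$.

For each $k$, either $R_k\le-\Gamma_k/2$ or $R_{k+1}\ge\Gamma_k/2$. Thus
$$x_s-x_{s'}\le\min(x_s,\tilde x_{s'})\le Ce^{-c\Gamma_{k(s)}}.$$
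It follows that $\dot D\le C\sum_ke^{-c\Gamma_k}\dot\Gamma_k$, which has a finite integral. So $D$ is bounded, and the solution stays in a compact subset of the interior.

Lemma 1 applies with $H=q_{s'}/P_1(y^{\rm o})-q_s/P_0(y^{\rm o})$, where $k(s)=0$ and $k(s')=1$, and with $w=\tilde y^{n-1}/c_0$. ∎

### Proof of Theorem 3

Write $1,0$ for $a_1,a_2$ and $\mathsf H,\mathsf T$ for $b_1,b_2$. List rounds from oldest to newest. Put
$$\varsigma=(0\mathsf T)^{n-1},\qquad s_0=(0\mathsf H)\varsigma,\qquad s_1=(1\mathsf H)\varsigma,\qquad g(y)=y\tilde y^{n-1}.$$

**Step 1: an invariant face.** Let $\mathcal C$ consist of the states containing no $1$, and the states containing exactly one $1$ with all earlier rounds equal to $0\mathsf T$. Consider the face
$$x_{s_0}=x\in(0,1),\qquad x_s=0\quad(s\in\mathcal C\setminus\{s_0\}).$$
On this face, $\mathcal C$ is closed for the Markov chain. Outside $\mathcal C$, use the following reference strategy, with a small parameter $\rho>0$:

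- If X's last action is $0$, it plays $0$.
- If its last two actions are $0,1$, it plays $1$ exactly when Y's last action is $\mathsf T$.
- If its last two actions are $1,1$, it plays $1$, except that in $s_\dagger=(1\mathsf H)^n$ it plays $0$ with probability $\rho$.

The state $(0\mathsf T)^n$ is reachable from every state. The stationary equations therefore have a unique solution, and Eq. (1) extends analytically to a neighborhood of these strategies. On the face, $p_s=0$ outside $\mathcal C$. The coordinates outside $\mathcal C$ are then constant in time and do not affect the motion of $(x,y)$.

Each action $1$ is preceded by $\varsigma$, is followed by $n-1$ actions $0$, and is independent of Y's current and later actions. Let $Y(s)$ be the probability of Y's string in $s\in\mathcal C$. We obtain
$$p_s=\begin{cases}f\,Y(s)\,\tilde y^{-j}&\text{if $s$ has a $1$ preceded by $j$ rounds},\\[2pt]
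Y(s)\big(1-f\sum_{j=0}^{\ell(s)}\tilde y^{-j}\big)&\text{if $s$ has no $1$}.\end{cases}\tag{A5}$$
Here $\ell(s)$ is the number of initial $\mathsf T$'s in Y's string, capped at $n-1$. All these probabilities are positive. In particular, $p_{s_0}=g\tilde f$ and $p_{s_1}=gf$. From $f=xp_{s_0}$ we get
$$f=\frac{xg}{1+xg},\qquad \partial_xf=\frac{g}{(1+xg)^2}.$$

Let $z_*$ be the point $(x,y)=(1/2,1/n)$, and choose $x^{\rm o}=f(z_*)$. At $z_*$, the $y$-derivatives of $g$, $f$, and $\partial_xf$ vanish. For $y^{\rm o}=1/n$, it is a fixed point of the planar system with nonzero imaginary eigenvalues.

**Step 2: transverse stability.** Write $q=q_{s_0}$. Along a periodic orbit in the face, the linearized equations for the coordinates $x_s$, $s\in\mathcal C\setminus\{s_0\}$, are diagonal. Their multipliers are $e^{\Lambda_s}$, where
$$\Lambda_s=\oint\delta\,\partial_{x_s}f\,dt=\oint\psi_s\,dq,\qquad \psi_s=\frac{\partial_{x_s}f}{\partial_xf}.$$
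The variable $q$ increases when $y>y^{\rm o}$ and decreases when $y<y^{\rm o}$. Hence $\partial_y\psi_s(z_*)<0$ implies $\Lambda_s<0$ for all cycles close to $z_*$. We prove this derivative inequality for every $s\in\mathcal C\setminus\{s_0,s_1\}$.

Let $h$ solve the Poisson equation
$$h(s)=\mathbf 1\{\text{X's last action in $s$ is }1\}-f+\mathbb E[h(\text{next state})\mid s],\qquad h((0\mathsf T)^n)=0.$$
Differentiating the stationary equations gives the usual policy-gradient formula $\partial_{x_s}f=p_sI_s$. Here $I_s$ is the expected next value of $h$ after action $1$, minus that after action $0$. It depends on $s$ only through its newest $n-1$ rounds.

For $s=(0\mathsf T)\varsigma$ or $(1\mathsf T)\varsigma$, we thus have $\psi_s=p_s/p_{s_0}$. By (A5), $\partial_y\log\psi_s(z_*)\le-n/\tilde y<0$.

The remaining states do not end in $\varsigma$, so playing $1$ leaves $\mathcal C$. The function $h$ is independent of $\rho$ on $\mathcal C$ and on states where X's last action is $0$. On states where its last two actions are $1,1$, the difference $h-h(s_\dagger)$ is $\tilde f$ times the mean hitting time of $s_\dagger$, which is also independent of $\rho$.

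The mean return time of Y's string to $\mathsf H^n$ is the reciprocal $y^{-n}$ of its stationary probability. Writing $h_{\rm exit}$ for the mean of $h$ after playing $0$ in $s_\dagger$, we have
$$h(s_\dagger)=\tilde f+\rho h_{\rm exit}+(1-\rho)\big[\tilde f(y^{-n}-1)+h(s_\dagger)\big].$$
Therefore
$$I_s=\frac{\pi_s\tilde f}{\rho y^n}+I_s^0(x,y),$$
where $I_s^0$ is analytic and independent of $\rho$. Here $\pi_s=1$ if X's last action in $s$ is $1$, and $\pi_s=\tilde y$ otherwise.

At $z_*$, (A5) gives $\partial_y\log p_s\le1/y$ in the first case and $\partial_y\log p_s\le n/y$ in the second. So $\partial_y\log(p_s\pi_s\tilde fy^{-n})$ is at most $(1-n)/y$ or $-1/\tilde y$, respectively. Both are negative. Fixing $\rho$ small enough proves the claim.

**Step 3: the case $n=2$.** Take $y^{\rm o}=1/2$, and let $x_{s_1}$ also vary near zero. The set $\mathcal C$ remains closed, and
$$f=\frac{xg}{1+xg-x_{s_1}g},\qquad g=\tfrac14-\delta^2.$$
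Since $f$ is even in $\delta$, the system on this larger face is invariant under $(t,\delta)\mapsto(-t,-\delta)$. Any orbit meeting $\delta=0$ twice is therefore periodic.

Choose a small non-constant orbit around $z_*$ with $x_{s_1}=0$. It meets $\delta=0$ twice transversally, and so do all nearby orbits in the larger face. These orbits, together with the free coordinates outside $\mathcal C$, give a manifold of fixed points of the Poincaré map. Its normal multipliers are the $e^{\Lambda_s}<1$ of Step 2. Lemma 2 applies.

**Step 4: the case $n\ge3$.** Take $y^{\rm o}=1/n+\nu$. Near $y^{\rm o}$, use the analytic coordinate $v=\operatorname{sgn}(\delta)\sqrt{2D_{\rm KL}(y^{\rm o}\|y)}$, for which $v\,dv=\delta\,d\eta$. After a positive time change, the planar system is
$$q'=v,\qquad v'=-\Phi,\qquad \Phi=\frac{f-x^{\rm o}}{\partial_xf}-\frac{nx\,\delta(\delta+\nu)}{y\tilde y}.$$
The first term of $\Phi$ depends on $y$ only through
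$$g=g(y^{\rm o})\exp\big(-nv^2/2-n\nu(\eta-\eta^{\rm o})\big),\qquad \eta^{\rm o}=\log(y^{\rm o}/\tilde y^{\rm o}).\tag{A6}$$
With $r=y^{\rm o}\tilde y^{\rm o}$, Taylor expansion gives
$$\frac{\delta^2}{y\tilde y}=v^2-\frac{1-2y^{\rm o}}{3\sqrt r}\,v^3+O(v^4).$$
At $\nu=0$, the part of $\Phi$ that is odd in $v$ is therefore
$$\Phi_{\rm odd}=\frac{(n-2)x}{3\sqrt r}\,v^3+O(v^5).$$
The even part alone defines a reversible center, whose Lyapunov coefficient is zero. The full coefficient is thus negative. The trace at the fixed point is $2nx\nu/\sqrt r$. By the Hopf theorem, for small $\nu>0$ there is a hyperbolic attracting cycle with diameter $\asymp\nu^{1/2}$ and enclosed area $\asymp\nu$.

It remains to check $\Lambda_{s_1}=\oint xg\,dq$. Write the two halves of the cycle as $v=\pm\sqrt{2W_\pm(q)}$, and regard $\Phi_{\rm even}$ as a smooth function of $(q,v^2/2)$. On the cycle, $\Phi_{\rm odd}=O(\nu|v|+|v|^3)=O(\nu^{3/2})$, so
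$$\frac{dW_\pm}{dq}=-\Phi_{\rm even}(q,W_\pm)+O(\nu^{3/2}).$$
Both $W_\pm$ vanish at the left endpoint. Grönwall's inequality gives $W_+-W_-=O(\nu^2)$, and hence $\oint xe^{-nv^2/2}dq=O(\nu^{5/2})$. On the other hand, $dq$, $v$, and $\eta-\eta^{\rm o}$ have the same sign, so
$$\oint xe^{-nv^2/2}\big(e^{-n\nu(\eta-\eta^{\rm o})}-1\big)\,dq\le-c\nu\oint v\,dq\le-c'\nu^2 .$$
By (A6), $\Lambda_{s_1}<0$ for small $\nu>0$.

Varying the coordinates outside $\mathcal C$ gives a manifold of fixed points of the Poincaré map, with all normal multipliers inside the unit circle. Lemma 2 applies. The hyperbolic planar cycle and the strict inequalities $\Lambda_s<0$ persist under small changes of the payoffs.

In Steps 3 and 4, the attracted neighborhood contains a nonempty open set of interior strategies. On each limiting cycle $y$ is non-constant. So is $f$, since $f-x^{\rm o}$ has opposite signs at the two crossings of $\delta=0$. ∎

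### Proof of Theorem 4

We fix small parameters $\varepsilon$, $\mu$, and $\theta$, in this order. Steps 2 and 3 follow the classical Poincaré–Pontryagin method of balancing energy along a family of periodic orbits.

**Step 1: the game and its limit.** Define affine coordinates $(v_1,v_2)$ on Y's simplex by
$$y_1=\theta w,\qquad w=1+\mu v_2,\qquad y_2-y_3=\mu\sqrt\theta\,v_1 .$$
Put $r_1=v_1+v_2$, $r_2=2v_1-v_2$, and $(c_1,c_2)=(2,1+\varepsilon)$. The bi-affine function
$$u^{\rm st}=\theta^{-1}\sum_{i=1}^2(f_i-\theta^2\mu^2c_i)\,r_i$$
defines a $3\times3$ game of value zero. Both $(r_1,r_2)$ and $(f_i-\theta^2\mu^2c_i)_{i=1,2}$ range over neighborhoods of the origin. The unique equilibrium is therefore the fully mixed point where both vanish.

Consider the invariant face $x_{i|2}=x_{i|3}=0$ for $i=1,2$, and define $q_i$ by $x_{i|1}=\theta\mu^2c_ie^{q_i}$. On this face,
$$u^{\rm st}=\theta\mu^2L,\qquad L=\sum_ic_i(we^{q_i}-1)r_i,\qquad \dot q_i=w\Big(r_i-\sum_{k=1}^2x_{k|1}r_k\Big).$$
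In the coordinates $v$, Y's replicator matrix $\operatorname{diag}(\mathbf y)-\mathbf y\mathbf y^\top$ is
$$\frac1{\theta\mu^2}\begin{pmatrix}1-\theta w-\theta\mu^2v_1^2&-\theta\mu wv_1\\-\theta\mu wv_1&w(1-\theta w)\end{pmatrix}.$$
As $\theta\to0$, the dynamics on the face thus converge in $C^1$ on compact sets to
$$\dot q_i=wr_i,\qquad \dot v_1=-\partial_{v_1}L,\qquad \dot v_2=-w\,\partial_{v_2}L.\tag{A7}$$

Define $V=\sum_ic_i(e^{q_i}-1-q_i)$ and
$$E=\frac{v_1^2}{2}+\frac{w-1-\log w}{\mu^2}+V,$$
which extends smoothly to $\mu=0$. For (A7), direct differentiation gives
$$\dot E=-\mu v_2\sum_ic_i(1+e^{q_i})r_i,\qquad \operatorname{div}=-2\mu w(c_1e^{q_1}-c_2e^{q_2}),\tag{A8}$$
where the divergence is taken in the coordinates $(q_1,q_2,v_1,\log w)$.

**Step 2: periodic orbits at $\mu=0$.** Put $q_1=z_1+z_2$ and $q_2=2z_1-z_2$. Eq. (A7) becomes $\dot z=v$, $\dot v=-\nabla V(z)$. At $\varepsilon=0$,
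$$\partial_1V=6z_1+5z_1^2-2z_1z_2+2z_2^2+O(|z|^3),$$
$$\partial_2V=3z_2-z_1^2+4z_1z_2+\tfrac12z_2^2-z_1^3+O(|z_2||z|^2+|z|^4).$$
The frequencies are $\sqrt6$ and $\sqrt3$. The Lyapunov center theorem continues the first mode to periodic orbits depending smoothly on $\varepsilon$ and on the amplitude $a$ of the first harmonic of $z_1$. Their nontrivial multipliers are close to $e^{\pm2\pi i/\sqrt2}$, and so are non-real.

At $\varepsilon=0$, matching terms of order $a^2$ gives, with $\phi=(\sqrt6+O(a^2))t$,
$$z_1=a\cos\phi+a^2\big(-\tfrac5{12}+\tfrac5{36}\cos2\phi\big)+O(a^3),\qquad z_2=a^2\big(\tfrac16-\tfrac1{42}\cos2\phi\big)+O(a^3).$$
Let $\langle\cdot\rangle$ denote the average over a period. Up to $O(a^5)$,
$$\langle z_1^3\rangle=-\tfrac{25}{48}a^4,\quad \langle z_1^2z_2\rangle=\tfrac{13}{168}a^4,\quad \langle z_1^4\rangle=\tfrac38a^4,\quad \langle v_2^2\rangle=\tfrac1{147}a^4,\quad \langle v_2\dot V\rangle=-\tfrac37a^4 .$$
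Integration by parts gives $\langle v_1v_2\rangle=\langle z_1\partial_2V\rangle=\langle z_2\partial_1V\rangle$. Taking twice the middle expression minus the last eliminates $\langle z_1z_2\rangle$:
$$\langle v_1v_2\rangle=-2\langle z_1^3\rangle+3\langle z_1^2z_2\rangle-2\langle z_1^4\rangle+O(a^5)=\tfrac{11}{21}a^4+O(a^5).$$

For general $\varepsilon$, the Hessian of $V$ at zero is $\begin{pmatrix}6+4\varepsilon&-2\varepsilon\\-2\varepsilon&3+\varepsilon\end{pmatrix}$. The linear mode has $z_2=(-\tfrac23\varepsilon+O(\varepsilon^2))z_1$. Hence
$$\langle v_1v_2\rangle=a^2\big(-2\varepsilon+\tfrac{11}{21}a^2+\mathcal R\big),\quad \langle v_2^2\rangle=a^2\big(\tfrac1{147}a^2+\mathcal R\big),\quad \langle v_2\dot V\rangle=a^2\big(-\tfrac37a^2+\mathcal R\big),$$
where each $\mathcal R$ is a smooth remainder of order $O(\varepsilon^2+|\varepsilon a|+|a|^3)$.

Since $\sum_ic_ir_i=(4+2\varepsilon)v_1+(1-\varepsilon)v_2$, the average that governs the energy loss in (A8) is
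$$M:=\Big\langle v_2\sum_ic_i(1+e^{q_i})r_i\Big\rangle=2\Big\langle v_2\sum_ic_ir_i\Big\rangle+\langle v_2\dot V\rangle=a^2\big(-16\varepsilon+\tfrac{185}{49}a^2+\mathcal R\big).$$
For small $a>0$, it vanishes at $\varepsilon=\tfrac{185}{784}a^2+O(a^3)$. At this zero,
$$\partial_aM=\tfrac{370}{49}a^3+O(a^4)>0,\qquad \langle v_1v_2\rangle=\tfrac{61}{1176}a^4+O(a^5),$$
and therefore
$$\langle v_2r_1\rangle=\tfrac{69}{1176}a^4+O(a^5)>0,\qquad \langle v_2r_2\rangle=\tfrac{114}{1176}a^4+O(a^5)>0.\tag{A9}$$
Let $T$ be the period. Since $\partial_aE=6a+O(a^2)$, the derivative $k=d(TM)/dE$ along the family is positive and $O(a^2)$ at this zero. Fix $a$, and with it $\varepsilon$, so small that (A9) holds and $0<k<2T(1-\varepsilon)$.

**Step 3: an attracting cycle for $\mu>0$.** On a section transverse to the chosen orbit, use coordinates $(E,\chi)\in\mathbb R\times\mathbb R^2$. By (A8), the return map of (A7) has the form
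$$(E,\chi)\mapsto\big(E-\mu F(E,\chi,\mu),\ \Xi(E,\chi,\mu)\big),$$
with $F$ and $\Xi$ smooth. The eigenvalues of $\partial_\chi\Xi$ are non-real, so $\Xi=\chi$ can be solved for $\chi=\chi(E,\mu)$. At $\mu=0$ this solution is the family of Step 2, on which $F=TM$. Since $k\ne0$, the implicit function theorem gives a periodic orbit for small $\mu$.

The first row of the return map's derivative is $(1,0,0)-\mu\,DF$. Taking a Schur complement shows that the multiplier near one is $1-\mu k+O(\mu^2)$. The other two form a conjugate pair $\lambda,\bar\lambda$.

At $\mu=0$, the identity $\langle\nabla V\rangle=0$ gives $\langle e^{q_i}\rangle=1$. By Liouville's formula and (A8), the product of the three multipliers is $1-2\mu T(1-\varepsilon)+O(\mu^2)$. Thus
$$|\lambda|^2=1-\mu\big(2T(1-\varepsilon)-k\big)+O(\mu^2)<1 .$$
The cycle is hyperbolic and attracting. On it, $\langle wr_i\rangle=\langle\dot q_i\rangle=0$. For small $\mu>0$, (A9) and continuity then give
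$$\langle r_i\rangle=-\mu\langle v_2r_i\rangle<0\qquad(i=1,2).\tag{A10}$$
Fix such a $\mu$.

**Step 4: the full system.** For small $\theta>0$, the cycle persists and attracts within the face. The four remaining coordinates $x_{i|j}$, with $i=1,2$ and $j=2,3$, have the linearized equations $\dot x_{i|j}=\theta^{-1}y_jr_i\,x_{i|j}$. Since $y_j=1/2+O(\sqrt\theta)$, (A10) shows that their multipliers are below one for small $\theta$.

The cycle is therefore hyperbolic and attracting for the full polynomial vector field. Its basin is open and meets the interior. Both $\mathbf y$ and $f_i=\theta^2\mu^2c_iwe^{q_i}$ are non-constant on it, because $v$ and $q_i$ are non-constant at $\mu=0$. Finally, the hyperbolic cycle in the invariant face and the unique, fully mixed equilibrium both persist under small changes of $U$. ∎

### Proof of Theorem 5

Let $U$ be symmetric, with $U\mathbf 1=0$ and with distinct positive eigenvalues on $\mathbf 1^\perp$. Denote its orthonormal eigenvectors there by $\mathbf v_1,\dots,\mathbf v_{m-1}$. The unique equilibrium is uniform.

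On $\mathbf 1^\perp$, put
$$S=I+2(\mathbf v_1\mathbf v_2^\top+\mathbf v_2\mathbf v_1^\top),\qquad W=U^{-1}S,$$
and set $W\mathbf 1=0$. The matrix $S$ has the eigenvalue $-1$, although $\mathbf v_k^\top S\mathbf v_k=1$ for all $k$.

For small $\varepsilon>0$, let X play $\mathbf x^{\rm o}+\varepsilon W\mathbf e_b$ whenever Y's last action is $b$. With $\boldsymbol\delta=\mathbf y-\mathbf y^{\rm o}$, this strategy gives
$$\mathbf f=\mathbf x^{\rm o}+\varepsilon W\boldsymbol\delta,\qquad u^{\rm st}=\varepsilon\,\boldsymbol\delta^\top S\boldsymbol\delta .$$
Together with $\mathbf y^{\rm o}$, it is a fixed point. For a general strategy of X, put $\boldsymbol\xi=\mathbf f(\mathbf x,\mathbf y^{\rm o})-\mathbf x^{\rm o}$. The linearization at our fixed point gives
$$\dot{\boldsymbol\xi}=K_\varepsilon U\boldsymbol\delta,\qquad \dot{\boldsymbol\delta}=-\tfrac1m(U\boldsymbol\xi+2\varepsilon S\boldsymbol\delta),\qquad K_\varepsilon=D\boldsymbol\xi\,G\,D\boldsymbol\xi^\top,\tag{A11}$$
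where $G$ is X's block-diagonal replicator matrix.

At $\varepsilon=0$, X's strategy does not depend on the state. Hence $D_{\mathbf x_s}\boldsymbol\xi=p_sI$ and $K_0=m^{-1}\sum_sp_s^2\,I$. For small $\varepsilon$, the set $\{\boldsymbol\xi=\boldsymbol\delta=0\}$ is thus locally a manifold of fixed points, with normal linearization (A11).

At $\varepsilon=0$, the eigenvalues of (A11) are simple, nonzero, and imaginary, and the $\boldsymbol\delta$-components of the eigenvectors are the $\mathbf v_k$. For small $\varepsilon$, each eigenvalue $\lambda$ is therefore non-real. Its unit $\boldsymbol\delta$-component $\mathbf v$ is close to some $\mathbf v_k$, up to a phase, and
$$m\lambda^2+2\varepsilon(\mathbf v^*S\mathbf v)\lambda+\mathbf v^*UK_\varepsilon U\mathbf v=0 .$$
The coefficients are real, so $\operatorname{Re}\lambda=-\varepsilon\,\mathbf v^*S\mathbf v/m<0$.

By Lemma 2 for the time-one map, all nearby solutions converge to nearby fixed points. At these points, the Hessian of $u^{\rm st}$ in $\mathbf y$ still has a negative eigenvalue. Y therefore has a profitable deviation, and none of them is a with-memory Nash equilibrium. ∎
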